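\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{Im}

\title{Spectral characterization of optimal rates for\\ approximating and learning Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

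\begin{document}
\maketitle

\begin{abstract}
We study Gaussian location mixtures with identity covariance in any fixed dimension $d$, through the eigenvalues $\lambda_j(\pi)$ of a Gaussian kernel under the mixing distribution $\pi$. For every $\pi$, with no tail or separation condition, the total variation error of the best $k$-component approximation is $\sum_{j>k}\lambda_j(\pi)$, up to constant factors in the error and in $k$. We then determine the minimax risks, under both squared Hellinger and KL loss, when $\pi$ is supported on an arbitrary compact set $\Theta$ of diameter at least one. Once the sample size $n$ reaches the unit packing number of $\Theta$, the batch risk has order $\sup_\pi\sum_j\min\{\lambda_j(\pi),1/n\}$ and the sequential risk has order $\sup_\pi\sum_j\log(1+n\lambda_j(\pi))$. The constants in these results depend on $d$ alone. For these classes we also evaluate the local and global entropies in the characterization of Jia, Polyanskiy and Wu, and for balls we obtain closed-form rates that are sharp jointly in the radius and in $n$. Under total variation loss the entropic characterization fails: for $d\ge3$, mixtures over a sphere have larger entropy than mixtures over a segment, yet they can be learned at a faster rate. The main tool is an $L^2$ extension theorem from several complex variables.
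\end{abstract}

\section{Introduction}

A Gaussian mixture on $\RR^d$ is the law of $\theta+Y$, where $\theta$ is drawn from a \emph{mixing distribution} $\pi$ and $Y$ is an independent standard normal vector. Its density is
\[
f_\pi(x)=\int\varphi_\theta(x)\,\pi(d\theta),\qquad \varphi_\theta(x)=\varphi(x-\theta),
\]
where $\varphi$ is the density of $Y$. We ask how many components are needed to reproduce $f_\pi$ to a given accuracy, and how many observations are needed to learn it. The first question makes sense for each individual $\pi$. For the second we suppose that the centers lie in a known compact set $\Theta$, and write $\calP(\Theta)=\{f_\pi:\supp\pi\subset\Theta\}$. Errors are measured by $\TV(f,g)=\frac12\int|f-g|$, $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\KL(f\|g)=\int f\log\frac fg$.

For bounded or subgaussian mixing distributions, the squared Hellinger risk has long been known to be $1/n$ up to logarithmic factors \cite{GV,Zhang,SG,KG}. These factors have recently been identified in some cases. Chen and Wu \cite[Theorem 18]{CW} showed that the rate for a fixed interval is $\log n/(n\log\log n)$. The subgaussian rate is $(\log n)^d/n$, by Hundrieser and Manole \cite{HM} for $d=1$ and Wang and Li \cite{WL} for $d\ge2$. The latter paper also gives the upper bound $(1+M^2+\log n)^d/n$ for centers in $[-M,M]^d$. For a general set $\Theta$, the bounds of \cite{SG,HMQ} use the volume of a neighborhood of $\Theta$ and carry additional logarithmic factors.

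A different line of work expresses minimax risks through metric entropy \cite{LeCam,Birge,HO,YB}. Jia, Polyanskiy and Wu \cite{JPW} proved that $\KL$ and $H^2$ are comparable for mixtures with centers in a ball of radius $M$. They concluded that, for every compact subclass, local Hellinger entropy determines the batch risk and global Hellinger entropy determines the sequential risk. Lee and Ma \cite{LM} later removed the dimension from the comparison. This approach leaves the entropies themselves to be computed, which is posed as a problem in \cite{JPW}. Its constants also depend on the radius, because $\KL/H^2$ can be of order $M^2$. For total variation, Jung and Gao \cite{JG} disproved the linear comparison $\TV\asymp H$ proposed in \cite{JPW}, and showed that entropy still gives the $\TV$ risk up to a factor $n^{o(1)}$.

On the approximation side, the closest work is that of Ma, Wu and Yang \cite{MWY}, who study the worst-case number of components under support and tail conditions. Their upper bounds come from moment matching. Their lower bounds use the fact that a finite mixture has a trigonometric moment matrix of low rank.

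In this paper we show that the obstruction from rank is the only one, for every mixing distribution and in every fixed dimension. Let $\lambda_1(\pi)\ge\lambda_2(\pi)\ge\cdots\ge0$ be the eigenvalues of the integral operator on $L^2(\pi)$ with kernel
\[
\kappa(\theta,\theta')=\exp(-|\theta-\theta'|^2/16),
\]
padded with zeros if necessary. They sum to one. Put $\tau_k(\pi)=\sum_{j>k}\lambda_j(\pi)$. We prove that every mixture with $k$ components is at $\TV$ distance $\gtrsim\tau_k(\pi)$ from $f_\pi$, and that $O(k)$ components achieve distance $\lesssim\tau_k(\pi)$. The statement resembles the Adamyan--Arov--Krein theorem on Hankel operators \cite{AAK}, but it concerns positive measures in several variables.

The same eigenvalues give the minimax risks over $\calP(\Theta)$, for every compact $\Theta$ of diameter at least one and every $n$ at least its unit packing number. The batch risk is the largest effective dimension $\sum_j\min\{1,n\lambda_j\}$ divided by $n$. The sequential risk is the largest value of $\sum_j\log(1+n\lambda_j)$, a form of the information gain used in Gaussian process optimization \cite{SKKS}. No comparison of $\KL$ with $H^2$ over the class is used, and the constants depend on neither the size nor the shape of $\Theta$. Unlike the characterization in \cite{JPW}, these formulas apply to classes defined by a support constraint, rather than to all of their subclasses.

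Both results rest on one inequality, Lemma \ref{lem-root}. If an entire function of Gaussian growth vanishes to order $32d$ on a finite set $Z$, it is bounded by a power of the prediction variance of a Gaussian process observed on $Z$. The constant does not depend on the number of points or on how they cluster. The proof uses a fractional power of the function as an $L^2$ weight. This device goes back to Bombieri and Skoda \cite{Skoda}, and it underlies the theorem of Ein, Lazarsfeld and Smith on symbolic powers \cite{ELS}.

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm on $\RR^d$ or $\CC^d$, $z\cdot w=\sum_iz_iw_i$, and $B_2(M)$ for the centered ball of radius $M$ in $\RR^d$. For a positive density $f$, let $\|h\|_f^2=\int h^2/f$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ are positive and depend only on $d$.

\paragraph{Organization} Section \ref{sec-main} contains the statements. The approximation theorems are proved in Section \ref{sec-approx} and the risk formulas in Section \ref{sec-risk}. The appendices treat the entropies, the examples and total variation loss.

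\section{Main Results}\label{sec-main}

We begin with the structural results. For $D\in\{\TV,H\}$, let $\calE_k^D(\pi)$ be the infimum of $D(f_\pi,f_\eta)$ over probability measures $\eta$ with at most $k$ atoms.

\begin{theorem}\label{thm-tv}
For every probability measure $\pi$ on $\RR^d$ and every $k\ge1$,
\[
\calE_k^{\TV}(\pi)\ge2^{-d/2}\,\tau_k(\pi),\qquad \calE_{90^dk}^{\TV}(\pi)\le2^{d+1}\,\tau_k(\pi).
\]
\end{theorem}

\begin{remark}\label{rem-est}
The quantity $\tau_k(\pi)$ can be estimated from $n$ observations of $f_\pi$ with mean absolute error at most $2^{d/2}\sqrt{k/n}$, uniformly over all $\pi$. The estimator is given in Section \ref{sec-approx}.
\end{remark}

For bounded mixing distributions the same answer holds in Hellinger distance.

\begin{theorem}\label{thm-h}
If $\pi$ is supported on $B_2(M)$, then for every $k\ge1$,
\[
\calE_k^{H}(\pi)\ge2^{-d/2}\,\tau_k(\pi),\qquad \calE_{90^dk}^{H}(\pi)\le2^{d+2}e^{5M^2}\,\tau_k(\pi).
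\]
\end{theorem}

\begin{remark}
In particular $\calE^H_{90^dk}(\pi)\lesssim e^{5M^2}\calE^\TV_k(\pi)$. So the linear comparison of $H$ with $\TV$, although false for pairs of mixtures \cite{JG}, holds in this form for best approximations. Some restriction on $\pi$ is necessary. If $\pi=(1-w)\delta_0+wN(0,\sigma^2I_d)$, then $\tau_1(\pi)\le w$, whereas $\calE_k^H(\pi)^2\ge w-o(1)$ for each fixed $k$ as $\sigma\to\infty$.
\end{remark}

The statistical results use the following risks, named as in \cite{JPW}.

\begin{definition}[Batch and Sequential Minimax Risks]
Let $\hat f_t$ denote a density estimator based on $t$ independent observations from $f$. For $D\in\{H^2,\KL,\TV\}$, set
\[
R_{D,n}(\Theta)=\inf_{\hat f_n}\sup_{f\in\calP(\Theta)}\EE D(f,\hat f_n),\qquad
C_{D,n}(\Theta)=\inf_{\hat f_0,\dots,\hat f_{n-1}}\sup_{f\in\calP(\Theta)}\sum_{t=0}^{n-1}\EE D(f,\hat f_t).
\]
The proper risks $\tilde R_{D,n}$ and $\tilde C_{D,n}$ restrict the estimators to $\calP(\Theta)$.
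\end{definition}

\begin{definition}[Packing Number and Prediction Number]
Let $N(\Theta)$ be the largest number of points of $\Theta$ at pairwise distances at least $1$. For a finite set $Z\subset\RR^d$, let
\[
v_Z(\theta)=1-\kappa(\theta,Z)\,\kappa(Z,Z)^{-1}\kappa(Z,\theta),\qquad v_\emptyset=1.
\]
This is the conditional variance at $\theta$ of the Gaussian process with covariance $\kappa$, given its values on $Z$. The prediction number of $\Theta$ is
\[
K_\Theta(\delta)=\min\Big\{|Z|:\ Z\subset\RR^d,\ \sup_{\theta\in\Theta}v_Z(\theta)\le\delta\Big\}.
\]
\end{definition}

\begin{theorem}\label{thm-risk}
Let $\Theta\subset\RR^d$ be compact with diameter at least $1$, and let $n\ge N=N(\Theta)$. With suprema taken over all $\pi$ supported on $\Theta$,
\begin{align*}
R_{H^2,n}\asymp R_{\KL,n}\asymp\tilde R_{\KL,n}&\asymp\sup_\pi\sum_j\min\Big\{\lambda_j(\pi),\frac1n\Big\}\asymp\frac1nK_\Theta\Big(\frac N{2n}\Big),\\
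C_{H^2,n}\asymp C_{\KL,n}\asymp\tilde C_{\KL,n}&\asymp\sup_\pi\sum_j\log\big(1+n\lambda_j(\pi)\big)\asymp K_\Theta\Big(\frac N{2n}\Big)\log\frac{2n}N.
\end{align*}
\end{theorem}

\begin{remark}
We will see that $K_\Theta(1/2)\asymp N$. Hence $R_{H^2,n}\asymp1$ for all $n\le N$, and the condition on $n$ excludes only this range. The theorem also shows that the sequential risk is of order $nR_{\KL,n}\log(2n/N)$, whatever the geometry of $\Theta$.
\end{remark}

We next compute the entropies. For $D\in\{H,\TV\}$, let $\calN_D(\Theta,\epsilon)$ be the least number of $D$-balls of radius $\epsilon$ that cover $\calP(\Theta)$. Let $\calN_{loc,D}(\Theta,\epsilon)$ be the least integer such that every ball in $\calP(\Theta)$ of radius $\rho\ge\epsilon$ is covered by that many balls of radius $\rho/2$. All balls are centered in $\calP(\Theta)$.

\begin{theorem}\label{thm-entropy}
There is $\epsilon_d>0$ such that, for every compact $\Theta$ of diameter at least $1$, every $0<\epsilon\le\epsilon_d$ and $D\in\{H,\TV\}$,
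\[
\log\calN_{loc,D}(\Theta,\epsilon)\asymp K_\Theta(\epsilon),\qquad
\log\calN_D(\Theta,\epsilon)\asymp K_\Theta(\epsilon)\log\frac1\epsilon.
\]
\end{theorem}

The first example below solves the minimax problem of \cite{JPW} uniformly in the radius. The second shows that a support of small dimension need not make learning easier. Recall that a set is pluripolar if it lies in $\{\psi=-\infty\}$ for some plurisubharmonic $\psi\not\equiv-\infty$ on $\CC^d$. A product of $d$ self-similar Cantor sets is not pluripolar, and its Hausdorff dimension can be arbitrarily small.

\begin{corollary}\label{cor-ex}
Let $D\in\{H^2,\KL\}$.
\begin{enumerate}
\item For all $M\ge1$ and $n\ge(3M)^d$, with $\ell=\log(n/M^d)$,
\[
R_{D,n}(B_2(M))\asymp\frac1n\bigg(\frac{\ell}{\log(1+\sqrt\ell/M)}\bigg)^d,\qquad
C_{D,n}(B_2(M))\asymp\ell\,\bigg(\frac{\ell}{\log(1+\sqrt\ell/M)}\bigg)^d.
\]
\item If $\Theta\subset\RR^d$ is compact and not pluripolar, then for large $n$, with constants depending on $\Theta$,
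\[
R_{D,n}(\Theta)\asymp\frac1n\Big(\frac{\log n}{\log\log n}\Big)^d,\qquad C_{D,n}(\Theta)\asymp\frac{(\log n)^{d+1}}{(\log\log n)^d}.
\]
\end{enumerate}
\end{corollary}

Since the Hellinger and $\TV$ entropies agree, one might expect them to give the $\TV$ risk as well. The next result rules out any formula, valid up to constants, that is monotone in these entropies.

\begin{theorem}\label{thm-sphere}
Let $d\ge3$, let $\Theta_1=[-1,1]\times\{0\}^{d-1}$, and let $\Theta_2$ be the unit sphere. Then $K_{\Theta_2}(\epsilon)/K_{\Theta_1}(\epsilon)\to\infty$ as $\epsilon\to0$, and hence the same holds for each entropy in Theorem \ref{thm-entropy}. Nevertheless,
\[
\sqrt n\,R_{\TV,n}(\Theta_2)\lesssim1,\qquad \sqrt n\,R_{\TV,n}(\Theta_1)\to\infty\quad\text{as }n\to\infty.
\]
\end{theorem}

The following questions are not settled here.
\begin{enumerate}
\item \textbf{Dependence on the dimension:} We have not optimized the constants. What is the smallest factor that can replace $90^d$ in Theorem \ref{thm-tv}?
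\item \textbf{Hellinger approximation with unbounded support:} Theorem \ref{thm-tv} places the error between $\tau_k$ and $\sqrt{\tau_k}$, up to constants in the error and in $k$. Does a weighted version of the operator give its exact order?
\item \textbf{Minimax rate in total variation:} Which property of $\Theta$ determines $R_{\TV,n}(\Theta)$? The sphere is easy because of a mean value identity, which suggests a connection with the differential equations satisfied by $f_\pi/\varphi$.
\end{enumerate}

\section{Proof of Theorems \ref{thm-tv} and \ref{thm-h}}\label{sec-approx}

Let $\gamma_a$ be the probability measure on $\CC^d$ with density proportional to $e^{-a|z|^2}$. Let $\calF$ be the Fock space of entire functions in $L^2(\gamma_{1/8})$, whose reproducing kernel is $e^{z\cdot\bar w/8}$. For $z\in\CC^d$ define $e_z\in\calF$ by $e_z(w)=\exp(w\cdot z/8-z\cdot z/16)$. For real $\theta,\theta'$ and $P\in\calF$,
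\[
\|e_z\|^2=e^{|\im z|^2/4},\qquad\langle e_\theta,e_{\theta'}\rangle=\kappa(\theta,\theta'),\qquad\langle P,e_\theta\rangle=e^{-|\theta|^2/16}P(\theta).
\]
Thus $v_Z(\theta)$ is the squared distance from $e_\theta$ to $\spn\{e_\zeta:\zeta\in Z\}$, and
\begin{equation}\label{eq-v}
v_Z(\theta)=v_{Z-\theta}(0)=e^{-|\theta|^2/8}\sup\{|P(\theta)|^2:\ \|P\|\le1,\ P|_Z=0\}.
\end{equation}
Let $Q_z$ be the rank-one operator $P\mapsto\langle P,e_{\bar z}\rangle e_z$, and let $S_\pi=\int Q_\theta\,\pi(d\theta)$. If $U:L^2(\pi)\to\calF$ is given by $Ub=\int b(\theta)e_\theta\,\pi(d\theta)$, then $S_\pi=UU^*$, while $U^*U$ is the kernel operator. So the nonzero eigenvalues of $S_\pi$ are the nonzero $\lambda_j(\pi)$. The trace of $S_\pi$ on a subspace of dimension $k$ is at most $\lambda_1+\dots+\lambda_k$. Therefore
\begin{equation}\label{eq-kyfan}
\tau_k(\pi)\le\int v_Z\,d\pi\qquad\text{whenever }|Z|\le k.
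\end{equation}

We need four lemmas. The first gives a bounded unbiased estimator of $S_\pi$.

\begin{lemma}\label{lem-unbiased}
There are self-adjoint operators $\Phi(x)$, $x\in\RR^d$, of trace norm at most $2^{d/2}$, such that $S_\pi=\int\Phi(x)f_\pi(x)\,dx$ for every $\pi$.
\end{lemma}
\begin{proof}
The map $z\mapsto Q_z$ is entire with values in the trace class. Also $Q_z^*=Q_{\bar z}$, and the trace norm of $Q_z$ is $e^{|\im z|^2/4}$. Let $Y,Y'$ be independent standard normal vectors and put $\Phi(x)=\EE Q_{x+iY}$. This operator is self-adjoint, with trace norm at most $\EE e^{|Y|^2/4}=2^{d/2}$. The law of $Y'+iY$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $\EE\Phi(\theta+Y')=Q_\theta$. Integrate over $\theta\sim\pi$.
\end{proof}

The second is a converse to \eqref{eq-kyfan}. It is the volume sampling bound of Guruswami and Sinop \cite{GS}; see \cite{BBC} for the kernel setting. We include the proof.

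\begin{lemma}\label{lem-volume}
For every $\pi$ and $k\ge1$ there is a set $Z$ with $|Z|\le2k-1$ and $\int v_Z\,d\pi\le2\tau_k(\pi)$.
\end{lemma}
\begin{proof}
Let $\sigma_m$ be the $m$th elementary symmetric function of the eigenvalues. Fredholm's formula states that $m!\,\sigma_m=\int\det[\kappa(\theta_i,\theta_j)]\,d\pi^{\otimes m}$. Suppose $\sigma_m>0$, and draw $Z=\{\theta_1,\dots,\theta_m\}$ with density proportional to this determinant. Adjoining a point $\theta$ multiplies the determinant by $v_Z(\theta)$, so
\[
\EE\int v_Z\,d\pi=(m+1)\sigma_{m+1}/\sigma_m.
\]
Each monomial in $\sigma_{m+1}$ has at least $m+1-k$ indices greater than $k$. Hence $(m+1-k)\sigma_{m+1}\le\tau_k\sigma_m$, and $m=2k-1$ proves the claim. If $\sigma_{2k-1}=0$, take $m$ equal to the rank of $S_\pi$, so that $\sigma_{m+1}=0$.
\end{proof}

The third lemma is the main step. It uses a theorem of Berndtsson \cite[Theorem 1.1]{Bern}. Let $\Psi(\xi,z)$ be plurisubharmonic on $\CC\times\CC^d$, and let $B_\xi(z)$ be the supremum of $|P(z)|^2$ over entire functions $P$ with $\int_{\CC^d}|P|^2e^{-\Psi(\xi,\cdot)}\le1$. Then $\log B_\xi(z)$ is plurisubharmonic in $(\xi,z)$ or identically $-\infty$.

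Take $\Psi(\xi,z)=\psi(\xi z)+a|z|^2$, where $\psi$ is plurisubharmonic and $\psi(0)>-\infty$. By rotation invariance, $B_\xi(0)$ is constant on $|\xi|=1$. The sub-mean inequality then gives $B_1(0)\ge B_0(0)$, that is,
\begin{equation}\label{eq-ot}
\sup\Big\{|P(0)|^2:\ P\text{ entire},\ \int|P|^2e^{-\psi}\,d\gamma_a\le1\Big\}\ge e^{\psi(0)}.
\end{equation}
This is a one-point form of the Ohsawa--Takegoshi extension theorem \cite{OT}, derived in the manner of \cite{BL}.

\begin{lemma}\label{lem-root}
Let $g$ be entire on $\CC^d$ with $|g(z)|\le e^{|z|^2}$. If $g$ vanishes to order at least $32d$ at each point of a finite set $Z\subset\RR^d$, then $|g(0)|\le(2^dv_Z(0))^{16}$.
\end{lemma}
\begin{proof}
Assume $g(0)\ne0$. Apply \eqref{eq-ot} with $a=1/16$ and $\psi=\frac1{16}\log|g|$, and let $P$ be admissible there. Near $\zeta\in Z$, the function $e^{-\psi(z)}$ is at least a positive multiple of $|z-\zeta|^{-2d}$, which is not locally integrable on $\CC^d$. So $P$ vanishes on $Z$. Since $\psi(z)\le|z|^2/16$,
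\[
\|P\|^2=2^d\int|P|^2e^{-|z|^2/16}\,d\gamma_{1/16}\le2^d\int|P|^2e^{-\psi}\,d\gamma_{1/16}\le2^d.
\]
By \eqref{eq-v}, $|P(0)|^2\le2^dv_Z(0)$. Taking the supremum over $P$ gives $|g(0)|^{1/16}\le2^dv_Z(0)$.
\end{proof}

The fourth lemma is the dual form of Lemma \ref{lem-root}. Define
\[
W_Z=\spn\{\partial^\alpha\varphi_\zeta:\ \zeta\in Z,\ |\alpha|<32d\}.
\]
Then $\dim W_Z\le J|Z|$, where $J=\binom{33d-1}d\le(33d)^d/d!\le90^d/2$.

\begin{lemma}\label{lem-jets}
Let $1\le p\le16$. For every $\theta\in\RR^d$,
\[
\inf_{w\in W_Z}\|\varphi_\theta-w\|_1\le(2^dv_Z(\theta))^p.
\]
For every $f\in\calP(B_2(M))$ and $\theta\in B_2(M)$,
\[
\inf_{w\in W_Z}\|\varphi_\theta-w\|_f\le e^{5M^2}(2^dv_Z(\theta))^p.
\]
\end{lemma}
\begin{proof}
For a function $u$ put $G(z)=\int u(x)\varphi(x-z)\,dx$. By duality, the first distance is the supremum of $|G(\theta)|$ over $u$ with $|u|\le1$ that annihilate $W_Z$. Such a $G$ is entire, satisfies $|G(z)|\le e^{|\im z|^2/2}$, and vanishes to order at least $32d$ on $Z$. Apply Lemma \ref{lem-root} to $G(\theta+\cdot)$ and $Z-\theta$. This gives $|G(\theta)|\le\min\{1,(2^dv_Z(\theta))^{16}\}$, which implies the first claim.

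For the second distance the constraint on $u$ is $\int u^2f\le1$. Let $\bar\theta$ be the mean of the mixing distribution of $f$. Jensen's inequality gives $f\ge e^{-M^2/2}\varphi_{\bar\theta}$. Hence $G$ is again entire, and
\[
|G(z)|^2\le\int\frac{|\varphi(x-z)|^2}{f(x)}\,dx\le e^{M^2/2+|z-\bar\theta|^2}.
\]
As $|\theta-\bar\theta|\le2M$, we obtain $|G(\theta+z)|\le e^{5M^2}e^{|z|^2}$. Now apply the same argument to $e^{-5M^2}G$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm-tv} and \ref{thm-h}]
Let $\eta$ be supported on a set $Z$ with $|Z|\le k$, and let $\Pi$ be the orthogonal projection onto $\spn\{e_\zeta:\zeta\in Z\}$. The operator $I-2\Pi$ has norm one. By \eqref{eq-kyfan} and Lemma \ref{lem-unbiased},
\[
2\tau_k(\pi)\le2\int v_Z\,d\pi=\tr\big[(I-2\Pi)(S_\pi-S_\eta)\big]\le2^{d/2}\|f_\pi-f_\eta\|_1.
\]
Together with $\TV\le H$, this proves both lower bounds.

For the upper bounds take $Z$ from Lemma \ref{lem-volume}. Let $(\|\cdot\|,A)$ stand for $(\|\cdot\|_1,1)$ in Theorem \ref{thm-tv}, and for $(\|\cdot\|_{f_\pi},e^{5M^2})$ in Theorem \ref{thm-h}. Fix $\epsilon>0$. By Lemma \ref{lem-jets} and the separability of $W_Z$, there is a bounded Borel map $\theta\mapsto w_\theta\in W_Z$ such that
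\[
\|\varphi_\theta-w_\theta\|\le2^dA\,v_Z(\theta)+\epsilon,\qquad\theta\in\supp\pi.
\]
The mean of the finite-dimensional random vector $(w_\theta,v_Z(\theta))$ under $\pi$ lies in the convex hull of its range. By Carath\'eodory's theorem, some probability measure $\eta$ on $\supp\pi$ with at most $(2k-1)J+2\le90^dk$ atoms gives the same mean. Consequently
\[
\|f_\pi-f_\eta\|=\Big\|\int(\varphi_\theta-w_\theta)\,d(\pi-\eta)\Big\|\le2^{d+1}A\int v_Z\,d\pi+2\epsilon\le2^{d+2}A\,\tau_k(\pi)+2\epsilon.
\]
Let $\epsilon\to0$, and use $\TV(f_\pi,f_\eta)=\frac12\|f_\pi-f_\eta\|_1$ and $H(f_\pi,f_\eta)\le\|f_\pi-f_\eta\|_{f_\pi}$.
\end{proof}

To verify Remark \ref{rem-est}, put $\hat S=\frac1n\sum_i\Phi(X_i)$ and $\hat\tau_k=1-\sup_\Pi\tr(\Pi\hat S)$, where $\Pi$ ranges over orthogonal projections of rank at most $k$. Then $|\hat\tau_k-\tau_k|\le\sqrt k\,\|\hat S-S_\pi\|_{\mathrm{HS}}$, and $\EE\|\hat S-S_\pi\|_{\mathrm{HS}}^2\le2^d/n$ by Lemma \ref{lem-unbiased}.

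\section{Proof of Theorem \ref{thm-risk}}\label{sec-risk}

Write $K=K_\Theta$. The upper and lower bounds will involve $K$ at two different powers of $N/n$. They match because $K(\delta^2)\lesssim K(\delta)$ for every compact set, and we prove this first.

Call $\theta_1,\dots,\theta_m\in\Theta$ a \emph{$\delta$-chain} if $v_{\{\theta_1,\dots,\theta_{j-1}\}}(\theta_j)>\delta$ for all $j$. The Gram matrix $[\kappa(\theta_i,\theta_j)]$ of a $\delta$-chain has trace $m$ and determinant at least $\delta^m$.

\begin{lemma}\label{lem-matrix}
Let $0<\delta\le1$. A positive semidefinite $r\times r$ matrix with trace at most $2r$ and determinant at least $\delta^r$ has at least $r/2$ eigenvalues that are $\ge\delta^2/5$.
\end{lemma}
\begin{proof}
Otherwise, bound each of the remaining eigenvalues using $x\le e^{x/e}$. The determinant is then at most $(\delta^2/5)^{r/2}e^{2r/e}<\delta^r$.
\end{proof}

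\begin{lemma}\label{lem-double}
Let $\Theta$ be compact and nonempty, and let $0<\delta\le1/2$.
\begin{enumerate}
\item The points of a $\delta$-chain are $\sqrt{8\delta}$-separated, and a $\delta$-chain of length $K(\delta)$ exists.
\item $K(1/2)\asymp N$.
\item Every $\delta^2$-chain has length $\lesssim K(\delta)$. In particular, $K(\delta^2)\lesssim K(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\zeta\in Z$ we have $v_Z(\theta)\le1-\kappa(\theta,\zeta)^2\le|\theta-\zeta|^2/8$. This gives the separation, so chains have bounded length. A chain $Z$ that cannot be extended satisfies $\sup_\Theta v_Z\le\delta$. It therefore has at least $K(\delta)$ points, and we may truncate it.

A $1$-separated set $\{\theta_1,\dots,\theta_N\}$ of maximal size is a $1$-net, so $K(1/2)\le N$. Its Gram matrix has row sums at most $C$, and hence $\sum_iQ_{\theta_i}$ has operator norm at most $C$. If $\sup_\Theta v_Z\le1/2$, it follows that $N/2\le\sum_i(1-v_Z(\theta_i))\le C|Z|$.

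For the last part let $Z$ attain $K(\delta)$, and put $k=JK(\delta)+1$. Suppose a $\delta^2$-chain of length $4k$ exists, and let $\pi$ be uniform on it. Lemma \ref{lem-jets} with $p=16$ and Carath\'eodory's theorem in $W_Z$ give $\calE_k^\TV(\pi)\le(2^d\delta)^{16}$. By Lemma \ref{lem-matrix}, $\lambda_{2k}(\pi)\ge\delta^4/(20k)$. The lower bound in Theorem \ref{thm-tv} now yields
\[
\delta^4/20\le\tau_k(\pi)\le2^{d/2}(2^d\delta)^{16}.
\]
This is impossible when $\delta$ is below a constant $\delta_d>0$. When $\delta\ge\delta_d$, separation bounds the length of a $\delta^2$-chain by $CN\lesssim K(1/2)\le K(\delta)$.
\end{proof}

Iterating part 3 gives $K(\delta^s)\lesssim s^CK(\delta)$ for $s\ge1$. Thus, for $\delta,\delta'\le1/2$,
\begin{equation}\label{eq-stable}
K(\delta)\asymp K(\delta')\ \text{ if }\ \log\frac1\delta\asymp\log\frac1{\delta'},\qquad\text{and}\qquad N\lesssim K(\delta)\lesssim N\log^C\frac1\delta.
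\end{equation}
For the rest of this section put $\ell=\log(2n/N)$ and $K_n=K(e^{-\ell})$. Since $H^2\le\KL$, it is enough to bound the proper $\KL$ risks from above and the Hellinger risks from below, and then to evaluate the two suprema.

\paragraph{Upper bounds}
We average tempered Bayes predictors \cite{YB,TZhang} over a convex body, and control the prior mass by shrinking the body toward the truth, as in \cite{BK}. For mixtures from a finite dictionary, rates without logarithmic loss were obtained by other means in \cite{CLMQZ}.

Let $\delta=N/(2n)$ and let $Z$ attain $K(\delta)$. By Lemma \ref{lem-jets} with $p=2$ and compactness, there is a Borel map $\theta\mapsto w_\theta\in W_Z$ on $\Theta$, taking finitely many values, with $\|\varphi_\theta-w_\theta\|_1\le C\delta^2$. Partition $\Theta$ into $N$ Borel cells of diameter at most $2$. Let $F(\theta)\in W_Z\times\RR^N$ consist of $w_\theta$ and the indicators of the cells. The convex hull $\calY$ of $F(\Theta)$ is a polytope of dimension $b\le JK_n+N\lesssim K_n$. By triangulating $\calY$, choose a Borel family $(\pi_y)_{y\in\calY}$ of distributions on $\Theta$ with $\int F\,d\pi_y=y$. Write $f_y=f_{\pi_y}$.

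Suppose two mixing distributions on $\Theta$ give $F$ the same mean, and let $p,q$ be their mixtures. Then $\|p-q\|_1\le C\delta^2$. The two distributions give each cell the same mass, so they can be coupled within distance $2$. Joint convexity and the identity $\int\varphi_\theta^3/\varphi_{\theta'}^2=e^{3|\theta-\theta'|^2}$ imply $\int p^3/q^2\le e^{12}$. Hence
\begin{equation}\label{eq-fiber}
\int p\log_+\frac pq\le\int(p-q)_+\frac pq\le\|p-q\|_1^{1/2}\Big(\int\frac{p^3}{q^2}\Big)^{1/2}\le C\delta.
\end{equation}
Let $f=f_\pi$ be the true density, let $y_0=\int F\,d\pi$, and let $0<s\le1/2$. For $y\in\calY$ put $p=(1-s)f+sf_y$. Convexity and the bound $\KL\le\chi^2$ give
\[
\KL(f\|p)\le2s\,\KL\Big(f\,\Big\|\,\frac{f+f_y}2\Big)\le s\int\frac{(f-f_y)^2}{f+f_y}\le2sH^2(f,f_y).
\]
Inequality \eqref{eq-fiber} applies to $p$ and $q=f_{(1-s)y_0+sy}$. Since $f\le2p$, we obtain
\begin{equation}\label{eq-shrink}
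\KL\big(f\,\|\,f_{(1-s)y_0+sy}\big)\le2sH^2(f,f_y)+C\delta.
\end{equation}

Let $\nu$ be uniform on $\calY$, and define
\[
\nu_t(dy)\propto\prod_{i\le t}\sqrt{f_y(X_i)}\,\nu(dy),\qquad\hat f_t=\int f_y\,\nu_t(dy),\qquad
A_t=\EE\log\int\prod_{i\le t}\sqrt{\frac{f_y(X_i)}{f(X_i)}}\,\nu(dy).
\]
Each $\hat f_t$ lies in $\calP(\Theta)$. The numbers $A_t$ are finite, because logarithms of density ratios in $\calP(\Theta)$ grow at most linearly. Concavity of the square root gives
\begin{equation}\label{eq-telescope}
\EE\,\KL(f\|\hat f_t)\le2(A_t-A_{t+1}).
\end{equation}
Moving the expectation inside the logarithm gives
\begin{equation}\label{eq-Aup}
A_t\le\log\int e^{-tH^2(f,f_y)/2}\,\nu(dy).
\end{equation}
In the other direction, convexity of $h\mapsto\log\int e^h\,d\nu$ gives $A_t\ge\log\int e^{-t\KL(f\|f_y)/2}\,\nu(dy)$. Restrict this integral to $(1-s)y_0+s\calY$, change variables, and use \eqref{eq-shrink}:
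\begin{equation}\label{eq-Alow}
A_t\ge\log\int e^{-tsH^2(f,f_y)}\,\nu(dy)-b\log\frac1s-Ct\delta.
\end{equation}

Let $u=\lceil n/2\rceil$. Use \eqref{eq-Aup} at $t=u$, and \eqref{eq-Alow} at $t=2u$ with $s=1/4$. The two integrals cancel, so $A_u-A_{2u}\lesssim b+n\delta\lesssim K_n$. By \eqref{eq-telescope} and convexity, the average of $\hat f_u,\dots,\hat f_{2u-1}$ has $\KL$ risk $\lesssim K_n/n$. It is proper and uses at most $n$ observations.

For the sequential risk, use \eqref{eq-Alow} at $t=n$ with $s=\delta$. Since $A_0=0$ and $H^2\le2$,
\[
\sum_{t<n}\EE\,\KL(f\|\hat f_t)\le-2A_n\lesssim b\ell+n\delta\lesssim K_n\ell.
\]

\paragraph{Lower bounds}
Let now $\delta\le1/40$, and take a $\delta$-chain $\theta_1,\dots,\theta_m$ with $m=K(\delta)$. Any point of $\RR^d$ is at distance at least $1/2$ from some point of $\Theta$, and $1-e^{-1/32}>1/40$. Hence $m\ge2$. Put $r=\lfloor m/2\rfloor$ and
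\[
g_0=\frac1m\sum_{i\le m}\varphi_{\theta_i},\qquad h_i=\frac{\varphi_{\theta_{2i}}-\varphi_{\theta_{2i-1}}}m,\qquad g_a=g_0+\sum_{i\le r}a_ih_i,\quad a\in[-\tfrac12,\tfrac12]^r.
\]
Then $g_a\in\calP(\Theta)$ and $g_0/2\le g_a\le3g_0/2$. Let $\Gamma$ be the matrix with entries $\int h_ih_j/g_0$, and let $G$ be the Gram matrix of the vectors $e_{\theta_{2i}}-e_{\theta_{2i-1}}$. Each of these vectors has squared norm at most $2$, and has squared distance more than $\delta$ from the span of the preceding ones. So $\tr G\le2r$ and $\det G\ge\delta^r$.

For a finite signed measure $\beta$ with Fourier transform $\hat\beta$,
\[
\|\beta*\varphi\|_2^2\asymp\int|\hat\beta(\omega)|^2e^{-|\omega|^2}d\omega\ge\int|\hat\beta(\omega)|^2e^{-4|\omega|^2}d\omega\asymp\Big\|\int e_\theta\,\beta(d\theta)\Big\|^2.
\]
Separation of the chain gives $\|g_0\|_\infty\lesssim\delta^{-d/2}/m$. Therefore
\begin{equation}\label{eq-gamma}
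\Gamma\succeq c\,\delta^{d/2}\,G/m.
\end{equation}
By Lemma \ref{lem-matrix}, at least $r/2$ eigenvalues of $\Gamma$ are at least $\mu=c\,\delta^{2+d/2}/(5m)$. Choose $\delta=\frac1{40}e^{-\ell/(2d+8)}$. Then \eqref{eq-stable} gives
\begin{equation}\label{eq-mu}
r\asymp m\asymp K_n,\qquad n\mu\gtrsim\frac nN\,e^{-\ell/4}\ell^{-C}\gtrsim e^{\ell/2}.
\end{equation}

Give the $a_i$ independent priors with density proportional to $(1-4a_i^2)^2$. This density vanishes at the endpoints and has Fisher information $40$. The Fisher information matrix of $t$ observations is at most $2t\Gamma$. The van Trees inequality \cite{VT} bounds the error matrix from below by the inverse of the sum of the expected model information and the prior information. Thus every estimator $\hat a$ based on $t\ge0$ observations satisfies
\[
\EE(\hat a-a)(\hat a-a)^\top\succeq(2t\Gamma+40I)^{-1}.
\]
Given any density estimator $\hat f_t$, clip it pointwise to $[g_0/2,3g_0/2]$ and call the result $\bar f$. Then $H^2(g_a,\hat f_t)\ge\frac16\|\bar f-g_a\|_{g_0}^2$. Projecting $\bar f$ orthogonally onto $g_0+\spn\{h_i\}$ defines an estimator $\hat a$ and can only decrease this norm. So under the prior,
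\[
\EE H^2(g_a,\hat f_t)\ge\frac16\tr\big[\Gamma(2t\Gamma+40I)^{-1}\big]\ge\frac r{12}\cdot\frac1{2t+40/\mu}.
\]
Taking $t=n$ and using \eqref{eq-mu} gives $R_{H^2,n}\gtrsim K_n/n$. The prior is the same for every $t$. Summing over $t<n$ therefore gives $C_{H^2,n}\gtrsim r\log(1+n\mu/20)\gtrsim K_n\ell$.

\paragraph{The spectral formulas}
By \eqref{eq-kyfan}, every $\pi$ on $\Theta$ satisfies $n\tau_{K_n}(\pi)\le N\lesssim K_n$. Splitting the sums at $j=K_n$ and using concavity of the logarithm, we get
\[
\sum_j\min\{1,n\lambda_j\}\lesssim K_n,\qquad\sum_j\log(1+n\lambda_j)\le K_n\log\Big(1+\frac n{K_n}\Big)+N\lesssim K_n\ell.
\]
Conversely, let $\pi$ be uniform on the chain used in \eqref{eq-mu}. By Lemma \ref{lem-matrix}, at least $m/2$ of its eigenvalues satisfy $n\lambda_j\ge n\delta^2/(5m)\gtrsim e^{\ell/2}$. This gives both reverse inequalities, and Theorem \ref{thm-risk} follows.\qed

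\appendix

\section{Proof of Theorem \ref{thm-entropy}}

Halving radii repeatedly shows that $\log\calN_D\le\lceil\log_2(2/\epsilon)\rceil\log\calN_{loc,D}$. Also $\calN_H\ge\calN_\TV$. It therefore suffices to bound both local entropies from above and $\calN_\TV$ from below.

Let $Z$ attain $K(\epsilon)$. By Lemma \ref{lem-jets} and convexity, every member of $\calP(\Theta)$ is within $(2^d\epsilon)^{16}$ of $W_Z$ in $L^1$. Consider the Hellinger ball of radius $\rho\ge\epsilon$ about $f\in\calP(\Theta)$, and define the norm
\[
\|h\|_*=\inf\{\|h_1\|_f/\rho+\|h_2\|_1/\rho^2:\ h=h_1+h_2\}.
\]
If $g$ is in the ball, splitting $g-f$ between $\{g\le4f\}$ and $\{g>4f\}$ gives $\|g-f\|_*\le6$.

Suppose that $g,g'$ are in the ball and $\|g-g'\|_*<1/200$. Write $h=g-g'=h_1+h_2$ accordingly. With $s=1/100$, put $g_s=(1-s)g+sf$, and define $g'_s$ in the same way. By convexity, $H(g,g_s)$ and $H(g',g_s')$ are at most $\rho/10$. Moreover,
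\[
H^2(g_s,g_s')\le\int\min\Big\{\frac{h^2}{sf},|h|\Big\}\le\frac4s\|h_1\|_f^2+2\|h_2\|_1\le\frac{\rho^2}{50}.
\]
Hence $H(g,g')\le\rho/2$. So a maximal subset of the ball that is $1/200$-separated in $\|\cdot\|_*$ is a Hellinger $\rho/2$-cover. If $\epsilon_d$ is small, every member of the class is within $1/800$ of $W_Z$ in $\|\cdot\|_*$. The volume bound in the normed space $W_Z$ then limits the size of the cover to $C^{\dim W_Z}\le e^{CK(\epsilon)}$. For $\TV$, the same volume argument applies with the norm $\|\cdot\|_1/\rho$.

For the lower bound, take the family $g_a$ of Section \ref{sec-risk} with $\delta=\epsilon^{1/(d+2)}/40$. Then $r\asymp K(\epsilon)$ by \eqref{eq-stable}. Since $|g_a-g_{a'}|\le g_0$, two members of the same $\TV$ ball of radius $\epsilon$ satisfy
\[
(a-a')^\top\Gamma(a-a')\le\|g_a-g_{a'}\|_1\le4\epsilon.
\]
By \eqref{eq-gamma}, the parameters in one such ball have volume at most
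\[
(C\epsilon/r)^{r/2}(\det\Gamma)^{-1/2}\le(C\epsilon\,\delta^{-1-d/2})^{r/2}\le(C\sqrt\epsilon)^{r/2}.
\]
The parameter cube has volume one, so $\log\calN_\TV\gtrsim r\log(1/\epsilon)$ if $\epsilon_d$ is small.\qed

\section{Proof of Corollary \ref{cor-ex}}

We have $M^d\le N(B_2(M))\le(3M)^d$. By Theorem \ref{thm-risk}, part 1 reduces to showing that
\begin{equation}\label{eq-ball}
K_{B_2(M)}(e^{-\ell})\asymp\bigg(\frac\ell{\log(1+\sqrt\ell/M)}\bigg)^d,\qquad\ell\ge\log2.
\end{equation}
The ball lies between cubes of half-sides $M/\sqrt d$ and $M$. So it is enough to treat $\Delta^d$, where $\Delta=[-M,M]$ and now $M\ge1/\sqrt d$.

The kernel is a product, so $1-v_{Z^d}(\theta)=\prod_i(1-v_Z(\theta_i))$ for $Z\subset\RR$. This gives $K_{\Delta^d}(\delta)\le K_\Delta(\delta/d)^d$. The successive variances of a chain are the squared diagonal entries of the Cholesky factor of its Gram matrix. Hence the $d$-fold product of a $\delta$-chain, in lexicographic order, is a $\delta^d$-chain. Lemma \ref{lem-double} now gives $K_{\Delta^d}(\delta)\asymp K_\Delta(\delta)^d$. It remains to prove
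\[
K_\Delta(e^{-\ell})\asymp k^*:=\begin{cases}M\sqrt\ell,&\ell\le M^2,\\ \ell/\log(2\ell/M^2),&\ell>M^2.\end{cases}
\]

Suppose $m$ points of $Z\subset\RR$ lie within distance $\rho$ of $\theta$. Then
\[
v_Z(\theta)\le\big(e\rho^2/(8m)\big)^m.
\]
This is trivial if $\rho^2\ge8m$. Otherwise translate $\theta$ to $0$ in \eqref{eq-v}, and apply Jensen's formula on the circle $|z|=\sqrt{8m}$, where $|P(z)|^2\le e^m$. If $\ell\le M^2$, let $Z$ be a grid of spacing $1/(2\sqrt\ell)$ on $[-2M,2M]$, and take $\rho=\sqrt\ell$ and $m=\lfloor4\ell\rfloor$. If $\ell>M^2$, let $Z$ consist of $m=\lceil Ck^*\rceil$ points of $\Delta$ with $C$ large, and take $\rho=2M$. In both cases $|Z|\lesssim k^*$ and $\sup_\Delta v_Z\le e^{-\ell}$.

For the reverse inequality, take $k+1$ points of $\Delta$ with spacing $h=2M/k$, and put $q=e^{-h^2/8}$. By the Vandermonde formula, the Gram determinant of the first $j+1$ points is $\prod_{0\le i<i'\le j}(1-q^{i'-i})$. Thus every successive variance is at least $\prod_{i=1}^k(1-q^i)$, and
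\[
-\sum_{i=1}^k\log(1-q^i)\le\frac8{h^2}\int_0^{kh^2/8}\log\frac1{1-e^{-s}}\,ds\lesssim\min\Big\{\frac{k^2}{M^2},\ k\log\Big(2+\frac k{M^2}\Big)\Big\}.
\]
For $k=\lfloor ck^*\rfloor$ with $c$ small, the left side is less than $\ell$. The points then form an $e^{-\ell}$-chain; if $k=0$, use a single point. Lemma \ref{lem-double} gives $K_\Delta(e^{-\ell})\gtrsim k+1\gtrsim k^*$. This proves \eqref{eq-ball}.

In part 2 the constants may depend on $\Theta$. The upper bound on $K_\Theta$ follows from \eqref{eq-ball}. If $|Z|<\binom{L+d}d$, some nonzero polynomial $P$ of degree at most $L$ vanishes on $Z$. Since $\Theta$ is not pluripolar, the Bernstein--Walsh inequality \cite{Siciak} gives
\[
|P(z)|\le\big(C(1+|z|)\big)^L\max_\Theta|P|,\qquad z\in\CC^d.
\]
Hence $\|P\|^2\le(CL)^L\max_\Theta|P|^2$, and \eqref{eq-v} yields $\sup_\Theta v_Z\ge c(CL)^{-L}$. It follows that $K_\Theta(e^{-\ell})\gtrsim(\ell/\log\ell)^d$ for large $\ell$. Apply Theorem \ref{thm-risk}. The diameter condition there is used only to ensure that $m\ge2$, which here holds for large $n$.\qed

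\section{Proof of Theorem \ref{thm-sphere}}

\paragraph{Entropies} Let a prime denote projection onto the first $d-1$ coordinates. Translating $\theta$ to $0$ in \eqref{eq-v} and restricting to functions of $z'$ shows that $v_Z(\theta)\ge v_{Z'}(\theta')$. The sphere projects onto a ball, so \eqref{eq-ball} gives $K_{\Theta_2}(e^{-\ell})\gtrsim(\ell/\log\ell)^{d-1}$ for large $\ell$. The one-dimensional case of \eqref{eq-ball} gives $K_{\Theta_1}(e^{-\ell})\lesssim\ell/\log\ell$.

\paragraph{The sphere} Put $b_d=\int_{|y|\le1}e^{y_1}dy$. For $f_\pi\in\calP(\Theta_2)$, the ratio $F=f_\pi/\varphi$ equals $e^{-1/2}\int e^{x\cdot\theta}\pi(d\theta)$. Since $|\theta|=1$, it satisfies $\int_{|y-x|\le1}F(y)\,dy=b_dF(x)$. Therefore
\[
\hat f(x)=\frac{\varphi(x)}{b_d\,n}\sum_{i=1}^n\frac{\mathbf 1\{|X_i-x|\le1\}}{\varphi(X_i)}
\]
is unbiased for $f_\pi(x)$. For $|y-x|\le1$, both $F(y)$ and $\varphi(x)/\varphi(y)$ are at most $Ce^{|x|}$. So the variance of $\hat f(x)$ is at most $Ce^{2|x|}\varphi(x)/n$. Integrating its square root gives $\EE\|\hat f-f_\pi\|_1\lesssim n^{-1/2}$. Normalizing $\hat f$ to a density at most doubles this error.

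\paragraph{The segment} The last $d-1$ coordinates are independent noise, and taking marginals contracts $\TV$. We may therefore work on $\RR$. Let $f_0$ be the mixture of the uniform distribution on $[-1,1]$. Let $V$ consist of the functions $\int_{-1}^1b(\theta)\varphi_\theta\,d\theta$, where $b$ is bounded and has integral zero.

We claim that $V$ is dense in $\{h:\|h\|_{f_0}<\infty,\ \int h=0\}$. If $\int u^2f_0<\infty$ and $u$ annihilates $V$, then $u*\varphi$ equals a constant $u_0$ on $[-1,1]$. This function is entire, as in Lemma \ref{lem-jets}, so it is constant on $\CC$. Its values on the imaginary axis show that the Fourier transform of $(u-u_0)\varphi$ vanishes. Thus $u=u_0$, which proves the claim.

Choose an orthonormal basis $h_1,h_2,\ldots$ of that space from $V$. Then $\sum_ih_i^2=\infty$ almost everywhere. Indeed, suppose that $\sum_i(h_i/f_0)^2\le B$ on a set of positive measure. For a subset $E$ of probability $p$ under $f_0$, Parseval's identity and Cauchy--Schwarz give
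\[
p-p^2=\sum_i\Big(\int_Eh_i\Big)^2\le Bp^2,
\]
which fails for small $p>0$.

Fix $r$. For $a\in\RR^r$ near zero, the densities $f_0+\sum_{i\le r}a_ih_i$ belong to the class. They form a regular model with bounded scores and identity Fisher information at zero. Projecting a density estimator in $L^1$ onto their affine span at most doubles its error, and the loss then becomes a norm of $\hat a-a$. For such a loss, the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} bounds the limiting rescaled risk from below by the expected loss of a standard normal vector $\xi\in\RR^r$. Hence
\[
\liminf_{n\to\infty}\sqrt n\,R_{\TV,n}(\Theta_1)\ge\frac14\,\EE\Big\|\sum_{i\le r}\xi_ih_i\Big\|_1=\frac{\EE|\xi_1|}4\int\Big(\sum_{i\le r}h_i(x)^2\Big)^{1/2}dx.
\]
By monotone convergence, the right side tends to infinity with $r$.\qed

\end{document}
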